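# Number variance of harmonically trapped fermions at β = 1, 2, 4: a short proof by superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ fermions with inverse-square interactions in a harmonic trap, whose ground state is described by the Gaussian $\beta$ ensemble. For $\beta\in\{1,2,4\}$, Smith, Le Doussal, Majumdar and Schehr found the variance of the particle number in a macroscopic bulk interval, including its $O(1)$ term, by matching two asymptotic forms of the pair correlation. We give a short and complete proof for these three values of $\beta$ that uses no correlation function of the interacting gas. Its only asymptotic input is the Plancherel–Rotach formula for Hermite functions. The cases $\beta=1,4$ are reduced to $\beta=2$ by superposing independent spectra, and the constants $\mp\pi^2/8$ come from the variance of a fair coin. Combined with Charlier's theorem for $\beta=2$, the argument also proves the predicted higher cumulants for $\beta=1,4$ in the same setting.

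## 1 Introduction

### 1.1 Overview

In the ground state of a one-dimensional Fermi gas, the variance of the number of particles in an interval grows only logarithmically with its mean. For a harmonic trap this is a statement about the Gaussian random matrix ensembles. On the scale of the interparticle distance it goes back to Dyson and Mehta [2]. On the scale of the whole gas, the term following the logarithm depends on where the endpoints lie in the trap.

For noninteracting fermions ($\beta=2$) this term was computed semiclassically in [3]. It also follows rigorously from Riemann–Hilbert asymptotics of Hankel determinants [4, 5]. Smith, Le Doussal, Majumdar and Schehr [1] obtained it for the interacting cases $\beta=1,4$. They integrate the pair correlation using its microscopic limit, known from the Pfaffian theory, near the diagonal, and its smoothed macroscopic limit elsewhere. That calculation takes for granted that the two forms have a common range of validity, and that the oscillating terms and the edges can be neglected.

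Another route from $\beta=2$ to $\beta=1,4$ uses the superposition and decimation identities of Dyson, Gunson and Mehta [6], in the Gaussian form due to Forrester and Rains [7]. They were used in [8, 9] to transfer central limit theorems and the leading logarithm. Two obstacles arise at the next order. The identities mix ensembles of different sizes, and they determine counts only up to a parity. Either effect could a priori change the variance by $O(\sqrt{\log N})$.

We remove these obstacles with two elementary arguments, Lemmas 2 and 3, which we have not seen elsewhere. Pfaffian kernels, the macroscopic covariance and the matching of regimes are then unnecessary.

### 1.2 Model and mappings

The Hamiltonian and the ground state probability density are

$$
\mathcal H_N=\sum_{i=1}^N\frac{p_i^2+x_i^2}{2}+\sum_{i<j}\frac{\beta(\beta-2)}{4(x_i-x_j)^2},\qquad |\Psi_0|^2\propto\Delta(x)^\beta e^{-\sum_i x_i^2},\tag{1}
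$$

where $\Delta(x)=\prod_{i<j}|x_i-x_j|$. Only the density is used below. The edges of the gas are at $\pm\sqrt{\beta N}$.

Put $w(x)=e^{-x^2/2}$. We write $\mathrm{GOE}_n$, $\mathrm{GUE}_n$ and $\mathrm{GSE}_n$ for $n$ points with densities proportional to $\Delta\prod w$, $\Delta^2\prod w^2$ and $\Delta^4\prod w^2$. These are the cases $\beta=1,2,4$ of (1), with positions multiplied by $\sqrt2$ when $\beta=1$. The symbol $\cup$ denotes the union of independent samples, and points are always labelled in decreasing order. We write $\bar X=X-\mathbb EX$ and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

### 1.3 Outline and main results

Let $\mathcal N_I$ be the number of fermions in $I$. Set $\tilde a=a/\sqrt{\beta N}=\cos\theta_a$ with $0<\theta_a<\pi$, and likewise for $b$.

**Theorem 1.** *Let $\beta\in\{1,2,4\}$. As $N\to\infty$, uniformly for $\tilde a<\tilde b$ in a compact subset of $(-1,1)$ with $\tilde b-\tilde a$ bounded away from zero,*

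$$
\beta\pi^2\operatorname{Var}\mathcal N_{[a,\infty)}=\log\left(4N\sin^3\theta_a\right)+c_\beta+o(1),\tag{2}
$$

$$
\beta\pi^2\operatorname{Cov}\left(\mathcal N_{[a,\infty)},\mathcal N_{[b,\infty)}\right)=\log\frac{\sin\frac{\theta_a+\theta_b}2}{\sin\frac{\theta_a-\theta_b}2}+o(1),\tag{3}
$$

*where, with $\gamma_E$ Euler's constant,*

$$
c_2=\log2+\gamma_E+1,\qquad c_1=c_2-\frac{\pi^2}8,\qquad c_4=c_2+\log2+\frac{\pi^2}8 .
$$

Since $\mathcal N_{[a,b]}=\mathcal N_{[a,\infty)}-\mathcal N_{[b,\infty)}$ almost surely, these combine into the main formula of [1]:

$$
\frac{\beta\pi^2}{2}\operatorname{Var}\mathcal N_{[a,b]}=\log N+\frac34\log\left[(1-\tilde a^2)(1-\tilde b^2)\right]+\log\frac{4|\tilde a-\tilde b|}{1-\tilde a\tilde b+\sqrt{(1-\tilde a^2)(1-\tilde b^2)}}+c_\beta+o(1).
$$

Section 2 proves Theorem 1. The one integral it needs, for $\beta=2$, is evaluated in Appendix A, and Appendix B reproves the two identities taken from [7]. Section 3, which is not needed for Theorem 1, treats the higher cumulants. The extensions to other $\beta$ and other traps, which [1] puts forward as conjectures, are not addressed.

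## 2 Number variance

In this section $a=\sqrt{2n}\cos\theta_a$ and $b=\sqrt{2n}\cos\theta_b$, with angles as in Theorem 1. The letters $I,J$ stand for any of $(a,\infty)$, $(b,\infty)$ and $(a,b]$. All estimates are uniform in the angles, and $c>0$ may change from line to line. In particular, we may change $n$ by one with $a,b$ held fixed, since the angles then move by $O(1/n)$.

### 2.1 Noninteracting fermions ($\beta=2$)

Theorem 1 for $\beta=2$ is proved in Appendix A. It shows that the number $Z(I)$ of points of $\mathrm{GUE}_n$ in $I$ has variance of order $\log n$.

We also use a standard fact [10]. Let $n$ points have law proportional to $\Delta^2\prod\mu(dx_i)$, where $\mu$ may be discrete, and let $Y$ count those in $I$. The Andréief (Cauchy–Binet) formula gives

$$
\mathbb E\zeta^Y=\det\big(1+(\zeta-1)W\big),\qquad W_{jk}=\int_IP_jP_k\,d\mu,
$$

where $P_0,\dots,P_{n-1}$ are the orthonormal polynomials of $\mu$. The eigenvalues $p_j$ of $W$ lie in $[0,1]$. So $Y$ is distributed as a sum of independent Bernoulli variables, and

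$$
\left|\mathbb Ee^{2i\alpha Y}\right|=\prod_j\left(1-4p_j(1-p_j)\sin^2\alpha\right)^{1/2}\le e^{-2\sin^2\alpha\,\operatorname{Var}Y}.\tag{4}
$$

Each cumulant of order at least two of such a sum is $O(\operatorname{Var}Y)$. Hence, for fixed $\alpha\in(0,\pi)$ and $k$,

$$
\mathbb Ee^{2i\alpha Z(I)}=O(n^{-c}),\qquad\|\bar Z(I)\|_k=O(\sqrt{\log n}).\tag{5}
$$

### 2.2 Superposition and decimation

The points $x_1>x_2>\cdots$ of $\mathrm{GOE}_\ell\cup\mathrm{GOE}_m$, with $\ell\ge m$, have density proportional to $\Sigma_{\ell,m}\prod w(x_i)$, where

$$
\Sigma_{\ell,m}=\sum_{|A|=\ell}\Delta(x_A)\Delta(x_{A^c})=\left|\det\left[\,x_i^k\ (0\le k<\ell)\ ;\ (-1)^ix_i^k\ (0\le k<m)\,\right]\right|.
$$

The second equality is the Laplace expansion along the first $\ell$ columns, whose signs are cancelled by the factors $(-1)^i$.

Let $y$ and $z$ be the odd-labelled and even-labelled points. Sums and differences turn the two columns of each degree $k<m$ into one supported on $y$ and one supported on $z$. Split each remaining column into its $y$-part and its $z$-part. Only terms with two square blocks survive. Raising the top power in a Vandermonde determinant by one multiplies it by the sum of the variables, so

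$$
\Sigma_{n,n}\propto\Delta(y)\Delta(z),\qquad\Sigma_{n+1,n}\propto\Delta(y)\Delta(z),\qquad\Sigma_{n+1,n-1}\propto T\,\Delta(y)\Delta(z),\tag{6}
$$

where $T=\sum y_j-\sum z_j>0$. The first two formulas are Lemma 4.1 of [7]. Integrating out the odd-labelled points (Appendix B) gives the following.

**Lemma 1** (Forrester–Rains [7]). *(i) The even-labelled points of $\mathrm{GOE}_n\cup\mathrm{GOE}_{n+1}$ form a $\mathrm{GUE}_n$. (ii) The even-labelled points of $\mathrm{GOE}_{2n+1}$ form a $\mathrm{GSE}_n$.*

If $S_a$ points lie above $a$, the number of even-labelled ones is $\lfloor S_a/2\rfloor$, and

$$
2\lfloor S_a/2\rfloor=S_a+\tfrac12(-1)^{S_a}-\tfrac12.\tag{7}
$$

Let $X(I)$ count the points of $\mathrm{GOE}_n$ in $I$, and let $S(I)$ count those of $\mathrm{GOE}_n\cup\mathrm{GOE}_{n+1}$. In the coupling (i) we have $|S(I)-2Z(I)|\le1$. Jensen's inequality and (5) then give

$$
\|\bar X(I)\|_k\le\|\bar S(I)\|_k=O(\sqrt{\log n}).\tag{8}
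$$

The third formula in (6) lets us separate the two sizes in Lemma 1(i). It shows that moving one particle from one sample to the other barely changes their union.

**Lemma 2.** *Let $\mathbb E_{\ell,m}$ denote expectation for $\mathrm{GOE}_\ell\cup\mathrm{GOE}_m$. For $n\ge2$ and any square-integrable function $F$ of the $2n$ points,*

$$
\left|\mathbb E_{n+1,n-1}F-\mathbb E_{n,n}F\right|^2\le\frac{\mathbb E_{n,n}|F|^2}{n-1}.
$$

*Proof.* By (6), the first law has density $T/\mathbb E_{n,n}T$ with respect to the second. We find the law of $T$ by a rank-one construction of the kind used in [11].

Give Lebesgue measure to pairs $(H,v)$, with $H$ an $n\times n$ Hermitian matrix and $v\in\mathbb C^n$. Let $z$ and $y$ be the spectra of $H$ and $H+vv^*$, so that $T=|v|^2$. Let $\rho_j$ be the squared moduli of the coordinates of $v$ in an eigenbasis of $H$. Then

$$
\prod_i\frac{\zeta-y_i}{\zeta-z_i}=1-\sum_j\frac{\rho_j}{\zeta-z_j},\qquad\rho_j=-\frac{\prod_i(z_j-y_i)}{\prod_{k\ne j}(z_j-z_k)} .
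$$

For fixed $z$, this is a bijection between $\rho\in(0,\infty)^n$ and the $y$ with $y_1>z_1>\dots>y_n>z_n$. Since $\partial\rho_j/\partial y_i=\rho_j/(y_i-z_j)$, Cauchy's determinant gives the Jacobian $\Delta(y)/\Delta(z)$. The image of $dH\,dv$ is therefore proportional to $\Delta(z)^2\,dz\,d\rho=\Delta(y)\Delta(z)\,dy\,dz$.

By (6), we obtain $\mathrm{GOE}_n\cup\mathrm{GOE}_n$ by weighting $dH\,dv$ with

$$
e^{-\frac12\operatorname{tr}H^2-\frac12\operatorname{tr}(H+vv^*)^2}=e^{-\operatorname{tr}(H+vv^*/2)^2}\,e^{-|v|^4/4}.
$$

Integrating over $H$ shows that $T$ has density proportional to $T^{n-1}e^{-T^2/4}$. So $T/\sqrt2$ is a $\chi_n$ variable, which has second moment $n$ and variance at most $1$. Thus $\operatorname{Var}T/(\mathbb ET)^2\le1/(n-1)$, and Cauchy–Schwarz concludes. ∎

### 2.3 The parity of the particle number

We next show that the sign in (7) behaves like a fair coin. Let $X_a$ be the number of points of $\mathrm{GOE}_n$ above $a$, and let $\sigma_a=(-1)^{X_a}$.

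**Lemma 3.** *As $n\to\infty$, the quantities $\mathbb E\sigma_a$, $\mathbb E\sigma_b$, $\mathbb E\sigma_a\sigma_b$, $\operatorname{Cov}(X(J),\sigma_a)$ and $\operatorname{Cov}(X(J),\sigma_b)$ tend to zero.*

*Proof.* Fix $I$ and put $g_n(\alpha)=\mathbb Ee^{i\alpha X(I)}$.

**Conditioning on the union.** Take a second, independent $\mathrm{GOE}_n$ with counts $X'$, and condition on the union $x$ of the two samples. The set $A$ of labels of the first sample has probability proportional to

$$
\Delta(x_A)\Delta(x_{A^c})=\Delta(x)\,\Delta(x_A)^2\prod_{i\in A}\prod_{j\ne i}|x_i-x_j|^{-1},
$$

where $j$ runs over all $2n$ labels. This rearrangement is familiar from particle–hole duality [12]. Given $x$, the first sample is thus a $\beta=2$ ensemble on $2n$ sites, and (4) applies to it.

Let $\varphi(\alpha)=\mathbb E[e^{i\alpha(X(I)-X'(I))}\mid x]$, so that $\mathbb E\varphi=|g_n|^2$. Since $x$ determines $X(I)+X'(I)$, the modulus $|\varphi|$ is the product in (4). Moreover $\varphi$ is real, because the two samples are exchangeable. It equals $1$ at $0$ and has no zero in $[0,\pi/2)$, so it equals that product on $[0,\pi/2]$. For $0\le\alpha\le\pi/2$ it follows that

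$$
|\varphi(\alpha+\pi)|=\varphi(\alpha),\qquad\left|\mathbb E[(-1)^{X(I)}\mid x]\right|=\varphi(\pi/2)\le\varphi(\alpha)\le1 .
$$

Take expectations, using Cauchy–Schwarz and $\varphi^2\le\varphi$ for the second relation. For these $\alpha$ and any function $F$ of the union, we get

$$
|g_n(\alpha+\pi)|\le|g_n(\alpha)|,\tag{9}
$$

$$
\left|\mathbb E\big[F\,(-1)^{X(I)}\big]\right|\le\|F\|_2\,|g_n(\alpha)|.\tag{10}
$$

It remains to show that $g_n(\alpha)$ is small. The characteristic function of $S(I)$ is $f_n=g_ng_{n+1}$. Lemma 2 gives $|g_n^2-g_{n-1}g_{n+1}|\le(n-1)^{-1/2}$, hence

$$
|g_n|^4\le|f_{n-1}f_n|+(n-1)^{-1/2}.\tag{11}
$$

**Half-lines.** For $I=(a,\infty)$, Lemma 1(i) and (7) give

$$
e^{i\alpha/2}\,\mathbb Ee^{2i\alpha Z(I)}=\cos\tfrac\alpha2\,f_n(\alpha)+i\sin\tfrac\alpha2\,f_n(\alpha+\pi).
$$

By (9), the right side has modulus at least $(\cos\frac\alpha2-\sin\frac\alpha2)|f_n(\alpha)|$. Take $\alpha=\pi/3$. Then (5) and (11) yield $g_n(\pi/3)=O(n^{-c})$.

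Now apply (10) with $F=1$ and with $F=\bar X(J)+\bar X'(J)$. Since $\bar X'(J)$ is centred and independent of $\sigma_a$, we obtain from (8)

$$
\mathbb E\sigma_a=O(n^{-c}),\qquad\operatorname{Cov}(X(J),\sigma_a)=O(n^{-c}\sqrt{\log n}).
$$

The same holds for $\sigma_b$.

**Intervals.** For $I=(a,b]$ and fixed $\alpha\in(0,\pi/2]$, the bound $|S(I)-2Z(I)|\le1$ and (5) give $|f_n(\alpha)|\le\alpha+o(1)$. By (11) and (10) with $F=1$, we have $|\mathbb E\sigma_a\sigma_b|\le\sqrt\alpha+o(1)$. Since $\alpha$ is arbitrary, $\mathbb E\sigma_a\sigma_b\to0$. ∎

### 2.4 Interacting fermions ($\beta=1,4$)

Fix $s,t\in\{a,b\}$, and let $\delta=1$ if $s=t$ and $\delta=0$ otherwise. Let $C^{(\beta)}_n$ be the covariance of the numbers of points above $s$ and above $t$ in the ensemble of size $n$.

Take covariances in (7) for the two parts of Lemma 1. By Lemma 3, the signs are asymptotically uncorrelated with the counts, and their own covariance tends to $\delta$. For the union in part (i) this follows by independence, since its sign is the product of the signs of the two samples. Therefore

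$$
4C_n^{(2)}=C_n^{(1)}+C_{n+1}^{(1)}+\frac\delta4+o(1),\qquad4C_n^{(4)}=C_{2n+1}^{(1)}+\frac\delta4+o(1).\tag{12}
$$

In the second relation the thresholds are those of the size $2n+1$.

Next apply Lemma 2 to the counts above $s$ and $t$, centred under $\mathbb E_{n,n}$, and to their product. By (8) with $k=4$,

$$
C_{n-1}^{(1)}+C_{n+1}^{(1)}=2C_n^{(1)}+O(n^{-1/2}\log n).\tag{13}
$$

Add the first relation in (12) for $n-1$ and for $n$. Using (13), and $C^{(2)}_{n-1}=C^{(2)}_n+o(1)$ from the case $\beta=2$, we find

$$
C_n^{(1)}=2C_n^{(2)}-\frac\delta8+o(1),\qquad4C_n^{(4)}=2C_{2n+1}^{(2)}+\frac\delta8+o(1).
$$

Multiply by $\pi^2$ and insert (2) and (3) for $\beta=2$. The first relation is Theorem 1 for $\beta=1$. In the second, the threshold $\sqrt{4n}\,\tilde a$ equals $\sqrt{2(2n+1)}\,(\tilde a+O(1/n))$, and $\log(2n+1)=\log n+\log2+o(1)$. This is Theorem 1 for $\beta=4$. ∎

## 3 Higher cumulants

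The same reduction applies to every cumulant. Here we take the case $\beta=2$ from Charlier [5, Theorem 1.1]. Let $r\in\{1,2\}$ be the number of finite endpoints of $I$, and let $G$ be the Barnes function. That theorem gives

$$
\log\mathbb Ee^{uZ(I)}=q_n(u)+r\log\left[G\left(1+\tfrac{iu}{2\pi}\right)G\left(1-\tfrac{iu}{2\pi}\right)\right]+o(1),\tag{14}
$$

where $q_n$ is a polynomial of degree at most two. The error is uniform for endpoints as in Theorem 1 and $u$ in a small complex disc around $0$.

**Theorem 2.** *Let $\beta\in\{1,2,4\}$, and let $I$ be $[a,\infty)$ or $[a,b]$ with endpoints as in Theorem 1. For fixed $k\ge3$, the $k$-th cumulant of $\mathcal N_I$ tends to $0$ if $k$ is odd. If $k$ is even, it tends to*

$$
rD_k\sum_{\nu\ge0}\sum_{q\ge1}\frac1{(\beta\nu+2q)^k},\qquad D_k=(-1)^{k/2+1}\frac{2\,(k-1)!}{\pi^k}.\tag{15}
$$

These are the values predicted in Section 3 of [1].

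*Proof.* We first extend the bound $g_n(\pi/3)=O(n^{-c})$ to $I=(a,b]$. With $\alpha=\pi/3$, (7) gives

$$
e^{2i\alpha Z(I)}=e^{i\alpha S(I)}\left(\cos\tfrac\alpha2+i(-1)^{S_a}\sin\tfrac\alpha2\right)\left(\cos\tfrac\alpha2-i(-1)^{S_b}\sin\tfrac\alpha2\right).
$$

By (5) and (9),

$$
\cos\alpha\,|f_n(\alpha)|\le O(n^{-c})+\left|\mathbb Ee^{i\alpha X(I)}\sigma_a\right|+\left|\mathbb Ee^{i\alpha X(I)}\sigma_b\right|.
$$

Apply (10) for the two half-lines with $F=e^{i\alpha(X(I)+X'(I))}$. It shows that each of the last two terms, multiplied by $|g_n(\alpha)|$, is $O(n^{-c})$. Since $|f_n|\le|g_n|$, we get $|f_n(\alpha)|^2=O(n^{-c})$, and (11) gives the bound.

Now use (10) with $F=(\bar X(J)+\bar X'(J))^j$. The binomial formula, (8) and induction on $j$ give $\mathbb E[\bar X(J)^j\sigma]=O(n^{-c})$ for $\sigma\in\{\sigma_a,\sigma_b,\sigma_a\sigma_b\}$. Cumulants are polynomials in centred moments, and these grow at most like powers of $\log n$. So, up to $o(1)$ in any cumulant, the signs in (7) may be replaced by independent fair signs. For the same reason, Lemma 2 extends (13) to all cumulants.

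Let $d_k$ be the $k$-th cumulant of a fair $\pm\frac12$ variable. The argument of Section 2.4 now gives, for the limiting cumulants,

$$
\kappa_k^{(1)}=2^{k-1}\kappa_k^{(2)}-\tfrac r2d_k,\qquad2^k\kappa_k^{(4)}=\kappa_k^{(1)}+rd_k .
$$

For odd $k$ all terms vanish. For even $k$, (14) and the Taylor series of $\log G$ give $\kappa_k^{(2)}=rD_k\sum_{m\ge1}m(2m)^{-k}$. The product formula for $\cosh(u/2)$ gives $d_k=D_k\sum_{m\text{ odd}}m^{-k}$. Hence

$$
\kappa_k^{(1)}=rD_k\sum_{m\ge1}\frac{\lfloor m/2\rfloor}{m^k},\qquad\kappa_k^{(4)}=rD_k\sum_{m\ge1}\frac{\lceil m/2\rceil}{(2m)^k}.
$$

Collecting equal denominators in (15) gives the same three series. ∎

## 4 Discussion and conclusion

For a harmonic trap, the bulk number variance at $\beta=1,4$ follows from that of free fermions and two further facts. A union of two GOE spectra hardly depends on which sample receives one extra particle, and the parity of a bulk count is asymptotically a fair coin. The coin produces the terms $\mp\pi^2/8$. The doubling of the size in Lemma 1(ii) produces the extra $\log2$ in $c_4$.

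The identities used here are special to $\beta=1,2,4$. For general $\beta$, the corresponding predictions on the circle were proved by Chhaibi, Méliot, Najnudel and Nikeghbali [13]. Nikeghbali [14] has shown that half-line counts are sums of independent Bernoulli variables for every $\beta>0$, which gives another way to control the parity of a single such count. Neither result is used above.

## Appendix A. Number variance for noninteracting fermions

We prove (2) and (3) for $\beta=2$. The calculation is a version of the semiclassical one in [3], with error bounds. The use of the phase as an integration variable also appears in [15].

Let $\psi_k$ be the orthonormal Hermite functions, which satisfy $|\psi_k|\le1$ [16]. The $\mathrm{GUE}_n$ is determinantal with the projection kernel

$$
K(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)=\sqrt{\frac n2}\,\frac{\psi_n(x)\psi_{n-1}(y)-\psi_{n-1}(x)\psi_n(y)}{x-y}.\tag{16}
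$$

For $a\le b$, with equality now allowed, the counts above $a$ and above $b$ therefore have covariance $C=\int_{x<a}\int_{y>b}K(x,y)^2\,dy\,dx$.

Put $h(\theta)=\theta-\sin\theta\cos\theta$, so that $h'=2\sin^2\theta$. Let $\nu=k+\frac12$ and $x=\sqrt{2\nu}\cos\phi$. The Plancherel–Rotach formula [17, Theorem 8.22.9] states that, uniformly for $\phi$ in compact subsets of $(0,\pi)$,

$$
(\sqrt{2\nu}\sin\phi)^{1/2}\,\psi_k(x)=\sqrt{2/\pi}\,\cos\left(\nu h(\phi)-\tfrac\pi4\right)+O(1/k).
$$

At fixed $x$ one has $\partial_\nu(\nu h(\phi))=\phi$ and $\partial_\nu\phi=O(1/\nu)$. Fix a small $\epsilon>0$. For $x=\sqrt{2n}\cos\theta$ with $\theta\in[\epsilon,\pi-\epsilon]$, and $\Phi_\theta=nh(\theta)-\frac\pi4$, it follows that

$$
\left|\frac{dx}{d\theta}\right|^{1/2}\psi_{n-\frac12\pm\frac12}(x)=\sqrt{2/\pi}\,\cos\left(\Phi_\theta\pm\tfrac\theta2\right)+O(1/n).\tag{17}
$$

We let $n\to\infty$ first and then $\epsilon\to0$.

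**The edges.** By (17) and normalization, $\psi_n^2$ and $\psi_{n-1}^2$ each have mass $2\epsilon/\pi+o(1)$ outside $|x|\le\sqrt{2n}\cos\epsilon$. If $x$ or $y$ lies outside this window in the integral $C$, then $y-x\ge c\sqrt n$, with $c$ independent of $\epsilon$. By (16), this region contributes $O(\epsilon)+o(1)$.

**The kernel.** In angular variables, what remains is the rectangle $R=[\epsilon,\theta_b]\times[\theta_a,\pi-\epsilon]$. For $(\theta,\eta)\in R$ put $\theta_\pm=(\eta\pm\theta)/2$, and let $\tilde K$ be $K$ times the square root of the Jacobian. Inserting (17) into (16) gives

$$
\tilde K=K_0+O\!\left(\frac1{n\theta_-}\right),\qquad K_0=\frac1{2\pi}\left[\frac{\sin(\Phi_\eta-\Phi_\theta)}{\sin\theta_-}+\frac{\sin(\Phi_\eta+\Phi_\theta)}{\sin\theta_+}\right].
$$

Also $\tilde K=O(n^{3/2})$ and $K_0=O(\min(n,1/\theta_-))$. The part of $R$ where $\eta-\theta\in du$ has area at most $u\,du$. Hence $\iint_RK_0^2=O(\log n)$ and $\iint_R(\tilde K-K_0)^2=O(n^{-2}\log n)$, so we may replace $\tilde K^2$ by $K_0^2$.

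The cross term in $K_0^2$ is a constant times $(\cos2\Phi_\theta-\cos2\Phi_\eta)/(\sin\theta_-\sin\theta_+)$, and $1/\theta_-$ is integrable on $R$ even when $a=b$. Its integral tends to zero by the Riemann–Lebesgue lemma in the variables $h(\theta),h(\eta)$. For the same reason, $\sin^2(\Phi_\eta\pm\Phi_\theta)$ may be replaced by $\frac12$ wherever its coefficient is integrable. These limits are uniform in the endpoints, because the coefficients restricted to $R$ form compact families in $L^1$.

Finally, set $L=\log(\sin\theta_-/\sin\theta_+)$. It vanishes at $\theta=0$ and at $\eta=\pi$, and

$$
\partial_\theta\partial_\eta L=\frac1{4\sin^2\theta_-}+\frac1{4\sin^2\theta_+}.
$$

**The case $a<b$.** All coefficients are bounded, so

$$
2\pi^2C=\iint_R\partial_\theta\partial_\eta L+O(\epsilon)+o(1)=-L(\theta_b,\theta_a)+O(\epsilon)+o(1).
$$

This is (3).

**The case $a=b$.** Put $M=\log(h(\eta)-h(\theta))$, so that $\partial_\theta\partial_\eta M=h'(\theta)h'(\eta)/(h(\eta)-h(\theta))^2$. The difference $L-M$ is smooth up to the diagonal, where it equals $-\log(4\sin^3\theta)$. We therefore keep the oscillating factor only in the part with coefficient $\partial_\theta\partial_\eta M$, and use $h$ as the variable there. With $\ell_1=h(\theta_a)-h(\epsilon)$ and $\ell_2=h(\pi-\epsilon)-h(\theta_a)$,

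$$
2\pi^2C=\iint_R\partial_\theta\partial_\eta(L-M)+\int_0^{\ell_1}\!\!\int_0^{\ell_2}\frac{2\sin^2\big(n(u+v)\big)}{(u+v)^2}\,dv\,du+O(\epsilon)+o(1).
$$

Evaluating at the four corners, the first integral is

$$
\log(4\sin^3\theta_a)-\log\frac{\ell_1\ell_2}{\ell_1+\ell_2}+O(\epsilon).
$$

The second is $Q(\ell_1+\ell_2)-Q(\ell_1)-Q(\ell_2)$, where

$$
Q(\ell)=\int_0^\ell(\ell-u)\,\frac{1-\cos2nu}{u^2}\,du=\pi n\ell-1-\log(2n\ell)-\gamma_E+o(1).
$$

It therefore equals $\log\frac{2n\ell_1\ell_2}{\ell_1+\ell_2}+1+\gamma_E+o(1)$. Adding the two gives

$$
2\pi^2C=\log(4n\sin^3\theta_a)+c_2+O(\epsilon)+o(1),
$$

which is (2). ∎

## Appendix B. Proof of Lemma 1

In both parts the points are $y_1>z_1>\dots>z_n>y_{n+1}$. Put $e_k(x)=x^kw(x)$. The functions $w,e_0',\dots,e_{m-1}'$ form a basis of $w$ times the polynomials of degree at most $m$. So for $m+1$ ordered points, $\Delta\prod w$ is a constant times the determinant with rows $\mathbf r=(w,e_0',\dots,e_{m-1}')$ evaluated at those points.

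For (i), use (6) and apply this with $m=n$ to the points $y$. For (ii), apply it with $m=2n$ to all the points. Integrate each $y_j$ between its neighbours, and replace the integrated rows by their partial sums. These rows become

$$
\int_{z_j}^\infty\mathbf r=\big(*,-e_0(z_j),\dots,-e_{m-1}(z_j)\big)\quad(j\le n),\qquad\int_{\mathbb R}\mathbf r=(\sqrt{2\pi},0,\dots,0).
$$

Expand along the last one. In (i) this leaves $\det[e_k(z_j)]\propto\Delta(z)\prod w(z_j)$, which multiplies the identical factor already present. In (ii) it leaves the confluent Vandermonde determinant $\det[e_k(z_j);e_k'(z_j)]\propto\Delta(z)^4\prod w(z_j)^2$. ∎
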